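# Sharp Tracking Limits for Adaptive Control of Scalar Plants with Projection and Fast Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case ratio of RMS tracking error to RMS reference input is studied for standard adaptive control of a scalar plant, with projection and without normalization. The unmodeled dynamics $G(\mu s)$ are rational, stable and strictly proper, with $G(0)=1$, and all bounded reference inputs are allowed. As $\mu\to0$, the ratio is shown to have exact order $\mu^{1/2}$, $\mu^{2/3}$ or $\mu^{3/4}$, according as $G(s)-1$ vanishes at the origin to order one, two, or at least three. In the first case the leading constant is also found.

## I. Introduction

The counterexample of Rohrs et al. [1] was answered for scalar plants by Hussain, Matsutani, Annaswamy and Lavretsky [2]. For a class of unmodeled dynamics, they showed that projection alone gives global boundedness for every bounded reference input and every adaptation gain. Extensions appear in [3] and [4]. Small mean-square errors are known for normalized laws (see [5], [6]), and residual sets are known for laws with leakage under restrictions on the signals [7]. Oscillations caused by fast adaptation were analyzed in [1] and [8], and lower bounds on bursts were given in [9]. For projection without normalization, [10] bounds the error due to an external disturbance in terms of the adaptation gain, and shows in some cases that the order is attained. To our knowledge, matching upper and lower bounds in terms of the unmodeled dynamics have not been obtained.

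In this paper, we determine how far the boundedness theorem of [2] can be improved to an RMS tracking theorem of the same scope, that is, one uniform in the reference input and the adaptation gain. For unmodeled dynamics with unit DC gain and a small time constant $\mu$, the ideal fixed gain has relative error $O(\mu)$. We show that the adaptive controller has worst-case relative error of order $\mu^{1/2}$ for dynamics like those in [1], and we compute the constant. Dynamics that are flatter at the origin improve the exponent to $2/3$ and then to $3/4$. No further improvement occurs, because the projection turns short zero-mean pulses into lasting parameter errors.

## II. The Problem Statement: Worst-Case Tracking Error

We consider the adaptive system of [2], with a time scale $\mu\in(0,1]$ in the unmodeled dynamics:

$$\dot x=a_px+v,\qquad \mu\dot x_\eta=A_\eta x_\eta+b_\eta u,\qquad v=c_\eta^Tx_\eta, \tag{1}$$

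$$\dot x_m=-\lambda x_m+r,\qquad e=x-x_m, \tag{2}$$

$$u=\theta x+r,\qquad \dot\theta=-\gamma k\,xe . \tag{3}$$

Here $\lambda,\gamma>0$, the matrix $A_\eta$ is Hurwitz, and the projection factor is

$$k=\begin{cases}\dfrac{\theta_{max}^2-\theta^2}{\theta_{max}^2-\theta_{max}'^2}&\text{if }|\theta|>\theta'_{max}\text{ and }\theta xe<0,\\[2mm] 1&\text{otherwise,}\end{cases}$$

where $\theta_{max}=\theta'_{max}+\varepsilon_0$ and $\varepsilon_0>0$. We take $|\theta(0)|\le\theta_{max}$, so that $|\theta|\le\theta_{max}$ and $0\le k\le1$ at all times. The ideal gain is $\theta^\star=-\lambda-a_p$. We assume

$$d\triangleq\theta'_{max}-|\theta^\star|>0, \tag{4}$$

which is implied by the design rule in [2].

The transfer function from $u$ to $v$ is $G(\mu s)$, where $G(s)=c_\eta^T(sI-A_\eta)^{-1}b_\eta$. We assume $G(0)=1$. Since $G$ is strictly proper, there is an integer $m\ge1$ such that

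$$G(s)=1+g_ms^m+O(s^{m+1}),\qquad g_m\neq0. \tag{5}$$

Every $m$ occurs, as the example $G(s)=1-s^m/(s+1)^m$ shows.

**Definition 1.** Let $\operatorname{rms}(f)^2=\limsup_{T\to\infty}T^{-1}\int_0^Tf^2dt$. The *worst-case relative error* is

$$J(\mu)=\sup\frac{\operatorname{rms}(e)}{\operatorname{rms}(r)},$$

where the supremum is over all initial conditions and all bounded measurable $r$ with $\operatorname{rms}(r)>0$.

Multiplying $x,x_\eta,x_m$ and $r$ by $\sqrt\gamma$ replaces $\gamma$ by $1$. Hence $J$ does not depend on $\gamma$, and we set $\gamma=1$. For the same reason, allowing references of every size is equivalent to allowing every $\gamma$ with references of unit RMS value.

For comparison, the fixed gain $\theta\equiv\theta^\star$ gives

$$e=\frac{s-a_p}{s+\lambda}\cdot\frac{G(\mu s)-1}{s+\lambda-\theta^\star(G(\mu s)-1)}\,[r].$$

This transfer function has $H_\infty$ norm $O(\mu)$, because

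$$|G(\mu s)-1|\le C\mu|s|,\qquad \operatorname{Re}s\ge0. \tag{6}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $a_p,\lambda,\theta'_{max},\theta_{max}$ and $(c_\eta,A_\eta,b_\eta)$. Additional dependence is shown by a subscript.

## III. Properties of the Projection Algorithm

Let $\phi=\theta-\theta^\star$ and $p=(1-k)xe$. The error equations are

$$\dot e=-\lambda e+\phi x+\eta,\qquad \dot\phi=-xe+p,\qquad \eta=v-u. \tag{7}$$

Let $B=2\theta_{max}$ and $\xi=\theta+\theta_{max}\in[0,B]$.

**Lemma 1.**

(i) If $|\alpha|\le d$, then $|\phi+\alpha|\le B$ and $(\phi+\alpha)p\le0$. In particular, $\phi p\le-d|p|$.

(ii) If $xe\ge0$, then $\dot\xi\le-\xi xe/B$.

*Proof.* We have $\phi+\alpha=\theta-(\theta^\star-\alpha)$ and $|\theta^\star-\alpha|\le\theta'_{max}$. If $p\ne0$, then $|\theta|>\theta'_{max}$ and $p\theta<0$. This proves (i). For (ii), either $k=1\ge\xi/B$, or $\theta<0$ and $k\ge\xi(\theta_{max}-\theta)/\theta_{max}^2\ge\xi/B$. ∎

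The next lemma is the boundedness result of [2] in our setting. We include a short proof.

**Lemma 2.** For all sufficiently small $\mu$ and every bounded $r$, all solutions are bounded.

*Proof.* Solutions exist for all $t\geq 0$ because $\theta$ is bounded. Let $\bar x_m=\sup|x_m|$. If $|x|\ge2\bar x_m$, then $xe\ge x^2/2$. Otherwise $|xe|\le6\bar x_m^2$. By Lemma 1(ii),

$$\dot\xi\le-\xi x^2/(2B)+8\bar x_m^2$$

in both cases. Hence $\int_t^{t+1}(\xi x)^2$ is bounded uniformly in $t$.

Now write $u=-\theta_{max}x+(\xi x+r)$. Since $\theta_{max}>a_p$, (6) shows that the linear loop with gain $-\theta_{max}$ is exponentially stable for small $\mu$. Its input $\xi x+r$ has uniformly bounded $L^2$ norm on unit intervals, so its state is bounded. ∎

We next separate the fast variables, as is customary for singular perturbations. Define

$$n_j=\mu^jc_\eta^TA_\eta^{-j}x_\eta\quad(j=1,2,3),\qquad y=e-n_1,\qquad N=|x|+|x_m|+\|x_\eta\|+|r|.$$

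The Taylor coefficients of $G$ are $g_j=-c_\eta^TA_\eta^{-j-1}b_\eta$. Therefore

$$\dot n_1=\eta,\qquad \dot n_2=n_1-\mu g_1u,\qquad \dot n_3=n_2-\mu^2g_2u, \tag{8}$$

$$\dot y=-\lambda e+\phi x,\qquad \dot\phi=-xy-xn_1+p, \tag{9}$$

$$|n_j|\le C\mu^jN,\qquad |u|+|y|+|\dot x|+|\dot y|\le CN. \tag{10}$$

As in the usual treatment of time-varying parameters (see, for example, [10]), we compare $\theta$ with a moving point of the projection set. For Lipschitz signals $\alpha,\beta$ with $|\alpha|\le d$, let

$$W=\tfrac12(y+\beta)^2+\tfrac12(\phi+\alpha)^2.$$

From (9),

$$\dot W=(y+\beta)(-\lambda e+\dot\beta-\alpha x)+(\phi+\alpha)(\dot\alpha-xn_1+\beta x)+(\phi+\alpha)p. \tag{11}$$

The last term is nonpositive by Lemma 1(i). All differential relations hold almost everywhere.

Let $\operatorname{sat}$ denote clipping to $[-d,d]$, and let $z_+=\max\{z,0\}$. We put

$$D=xy\operatorname{sat}(\mu xy)=\min\{\mu x^2y^2,\ d|xy|\}.$$

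**Definition 2.** Given a solution and a sequence $T_i\to\infty$, let $\langle f\rangle=\lim T_i^{-1}\int_0^{T_i}f\,dt$. We pass to a subsequence along which the finitely many averages in use exist, and write $R^2=\langle r^2\rangle$.

Note that $R\le\operatorname{rms}(r)$, and that $\langle\dot S\rangle=0$ for every bounded Lipschitz signal $S$. In particular, (2) gives

$$R^2=\langle\dot x_m^2\rangle+\lambda^2\langle x_m^2\rangle. \tag{12}$$

## IV. Main Result

**Theorem 1.** *Consider the adaptive system (1)–(3) under assumptions (4) and (5), and let $q=\min\{m,3\}$.*

*(a) For all sufficiently small $\mu$,*

$$c\,\mu^{q/(q+1)}\le J(\mu)\le C\,\mu^{q/(q+1)}.$$

*(b) Let $m=1$, $\tau=-G'(0)$ and $\kappa=d/(\sqrt2\,\lambda)$. Then*

$$\lim_{\mu\to0}\frac{J(\mu)^2}{\mu}=\frac{\Lambda}{\lambda},\qquad \Lambda\triangleq\frac\kappa2\Big(\tau\kappa+|\tau|\sqrt{1+\kappa^2}\Big).$$

*Both statements remain true if the supremum defining $J$ is restricted to $x(0)=x_m(0)=0$, $x_\eta(0)=0$ and any one value of $\theta(0)$.*

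The proof has six phases. The first four give the upper bounds, and the last two construct reference inputs.

- **(I) A First Estimate.** We show that $J=O(\mu^{1/2})$ for every $m$.
- **(II) Large Errors.** For $m\ge2$, large values of $y$ contribute $O(\mu^{3/2})R^2$ to its mean square.
- **(III) Moderate Errors.** For $m\ge2$, the other values contribute $O(\mu^{2q/(q+1)})R^2$.
- **(IV) The Leading Constant.** For $m=1$, we average over the fast rotation of $(y,\phi)$.
- **(V) Resonance.** Exciting this rotation gives $J\ge c\mu^{m/(m+1)}$, with the constant in (b) when $m=1$.
- **(VI) Pulses.** Driving $\theta$ into the boundary region gives $J\ge c\mu^{3/4}$ for every $m$.

In what follows $\mu$ is sufficiently small. The symbols $X,K,E,h,z$ are defined anew in each phase.

### A. Phase I: A First Estimate

**Proposition 1.** For every $m$,

$$\langle N^2\rangle\le CR^2,\qquad \langle e^2+y^2+|p|+D\rangle\le C\mu R^2.$$

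*Proof.* Average (11) with $\alpha=\beta=0$. Using $ye\ge(y^2-n_1^2)/2$, Lemma 1(i) and (10), we obtain

$$\langle e^2+y^2+|p|\rangle\le C\mu\langle N^2\rangle.$$

The $L^2$ gain from $u$ to $x_\eta$ does not depend on $\mu$, so $\langle\|x_\eta\|^2\rangle\le C\langle u^2\rangle$. With (12), this gives

$$\langle N^2\rangle\le C\langle e^2\rangle+CR^2\le C\mu\langle N^2\rangle+CR^2.$$

Since $\langle N^2\rangle$ is finite by Lemma 2, it is at most $CR^2$.

Finally, take $\beta=0$ and $\alpha=\operatorname{sat}(\mu xy)$. Then $|\dot\alpha|\le C\mu N^2$, and (11) gives $\dot W\le-D+C\mu N^2$. Averaging proves the bound on $D$. ∎

### B. Phase II: Large Errors

**Proposition 2.** Let $m\ge2$. There is a constant $M\ge B$, independent of $\mu$ and of the solution, such that

$$\langle y^2\mathbf 1_{|y|\ge2M}\rangle\le C\mu^{3/2}R^2.$$

*Proof.* Take $\beta=0$ and $\alpha=\operatorname{sat}(xz)$, where $z=\mu y+n_2$. By (11),

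$$\dot W\le-\lambda ye-\alpha xy+B|\dot\alpha-xn_1|.$$

Since $\dot n_2=n_1$, we have $\dot\alpha-xn_1=\dot xz+\mu x\dot y$ when $|xz|<d$. Otherwise $\dot\alpha=0$. Thus, for a constant $C_0$,

$$B|\dot\alpha-xn_1|\le\begin{cases}C_0(\mu x^2+\mu N|y|+\mu^2N^2)&\text{if }|xz|<d,\\ C_0\,\mu|x|N&\text{if }|xz|\ge d.\end{cases} \tag{13}$$

Fix a constant $K\ge2C_0/d$ such that $|n_2|\le K\mu^2N/2$. Let

$$M=\max\{1,B,2\sqrt{C_0}\},\qquad X=\mu^{-3/4},\qquad h=(|x|-X)_+.$$

Let $E$ be the set of times at which $W>M^2+\mu h^2$. Since $|\phi+\alpha|\le M$,

$$|y|>M\quad\text{and}\quad |y|\ge\sqrt\mu\,h\qquad\text{on }E. \tag{14}$$

We claim that

$$\dot W\le-\lambda ye-\tfrac14D+C\mu N|y|+C\mu^{3/2}N^2\qquad\text{on }E. \tag{15}$$

*Case (i): $|y|\ge K\mu N$.* Here $z/(\mu y)\in[\frac12,\frac32]$, so $\alpha xy\ge D/2$. If $|xz|<d$, then

$$C_0\mu x^2\le\mu x^2y^2/4\le\alpha xy/2.$$

If $|xz|\ge d$, then $C_0\mu|x|N\le d|xy|/2=\alpha xy/2$. In both situations (13) gives (15).

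*Case (ii): $|y|<K\mu N$.* Here $|z|\le C\mu^2N$, and $K\mu N\ge1$ by (14). Let

$$Y=\min\{\mu|x|N,\ \mu^3x^2N^2\}.$$

Then $|\alpha xy|+D\le CY$. If $|xz|\ge d$, then $\mu^2|x|N\ge c$, so also $\mu|x|N\le CY$. By (13), it suffices to prove

$$Y+\mu x^2\le C\mu^{3/2}N^2.$$

For $|x|\le2X$, this follows from $Y+\mu x^2\le(1+K^2)\mu^3x^2N^2$. For $|x|>2X$, it follows from $Y\le\mu|x|N$ and $|x|\le2h\le2K\sqrt\mu N$. This proves (15).

By (14), we have $\sqrt\mu h^2\le|xy|$ on $E$. When $h>0$ we also have $\sqrt\mu h^2\le\mu X^2y^2\le\mu x^2y^2$. Hence $\sqrt\mu h^2\le CD$ on $E$, and Young's inequality gives

$$\Big|\frac{d}{dt}(\mu h^2)\Big|\le C\mu hN\le\tfrac14D+C\mu^{3/2}N^2\qquad\text{on }E.$$

Together with (15), this yields

$$\frac d{dt}(W-M^2-\mu h^2)_+\le-\frac\lambda2y^2\mathbf 1_E+C\mu^{3/2}N^2.$$

Therefore $\langle y^2\mathbf 1_E\rangle\le C\mu^{3/2}R^2$.

Outside $E$, the inequality $|y|\ge2M$ implies $|y|\le2\sqrt\mu h$, and hence $|x|>X$. At such times,

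$$y^2\le\min\{x^2y^2/X^2,\ 2\sqrt\mu|xy|\}\le C\sqrt\mu\,D.$$

Proposition 1 completes the proof. ∎

### C. Phase III: Moderate Errors

**Proposition 3.** Let $m\ge2$ and $X=\mu^{-q/(q+1)}$. With $M$ as in Proposition 2,

$$\langle y^2\mathbf 1_{|y|<2M}\rangle\le CR^2/X^2.$$

*Proof.* Take

$$\alpha=\operatorname{sat}(xn_2),\qquad \beta=\begin{cases}0&\text{if }q=2,\\ \operatorname{sat}(x^2n_3)&\text{if }q=3.\end{cases}$$

Considering $|x|\ge X$ and $|x|<X$ separately, we see that $|\beta|\le CN/X$ at all times.

Let $E$ be the set of times at which $x^2/X^2<W<6M^2$. On $E$ we have $|x|\le CX$ and $|y+\beta|\le C$. We estimate (11) on $E$ using the elementary inequalities

$$|\operatorname{sat}z-z|\le z^2/d,\qquad \Big|\frac d{dt}\operatorname{sat}z-a\Big|\le|\dot z-a|+|az|/d\quad(a\in\mathbb R).$$

Since $\dot n_2=n_1$,

$$|\dot\alpha-xn_1|\le|\dot xn_2|+x^2|n_1n_2|/d\le C(\mu^2+\mu^3X^2)N^2.$$

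If $q=2$, the only other error term is $|\alpha x|\le x^2|n_2|\le C\mu^2XN^2$. If $q=3$, then $\dot n_3=n_2$, and

$$\begin{aligned}
|\beta x|&\le|x|^3|n_3|\le C\mu^3X^2N^2,\\
|\dot\beta-x^2n_2|&\le2|x\dot xn_3|+x^4|n_2n_3|/d\le C(\mu^3X+\mu^5X^4)N^2,\\
|x^2n_2-\alpha x|&\le|x|^3n_2^2/d\le C\mu^4X^3N^2.
\end{aligned}$$

For the corresponding value of $X$, each of these bounds is at most $CN^2/X^2$. Also,

$$-(y+\beta)e\le-y^2/2+C(\beta^2+n_1^2).$$

Thus $\dot W\le-\lambda y^2/2+CN^2/X^2$ on $E$. It follows that

$$\frac d{dt}\Big(\min\{W,6M^2\}-\frac{x^2}{X^2}\Big)_+\le-\frac\lambda2y^2\mathbf 1_E+\frac{CN^2}{X^2},$$

so $\langle y^2\mathbf 1_E\rangle\le CR^2/X^2$.

If $|y|<2M$, then $W\le5M^2$, since $d\le B\le M$. At such times outside $E$, we have $W\le x^2/X^2$, and hence $y^2\le CN^2/X^2$. This proves Proposition 3. ∎

### D. Phase IV: The Leading Constant

**Proposition 4.** Let $m=1$. Then $\lambda\langle e^2\rangle\le(\Lambda+o(1))\mu R^2$ as $\mu\to0$, uniformly over all solutions and sequences $T_i$.

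*Proof.* Fix $\ell\ge\max\{1,B\}$. In this proof, $o(1)$ tends uniformly to zero as $\mu\to0$ with $\ell$ fixed. Let

$$X=\mu^{-2/3},\qquad V=\tfrac12(y^2+\phi^2),\qquad \chi(x)=\min\{1,(2-|x|/X)_+\}.$$

Choose a smooth function $\psi(V)\in[0,1]$ that equals $1$ for $V\le2\ell^2$ and $0$ for $V\ge3\ell^2$. Put $w=\chi\psi\phi x$.

*(i) Localization.* By (11),

$$\dot V\le-\lambda y^2-\lambda yn_1-\phi xn_1,$$

and $\langle|yn_1|\rangle\le C\mu^{3/2}R^2$ by Proposition 1. We average the derivative of $\chi(x)\int_0^V\psi$. Since $|\chi'|\le|x|/X^2$, we obtain

$$\lambda\langle\chi\psi y^2\rangle\le-\langle wn_1\rangle+o(1)\mu R^2. \tag{16}$$

Let $E$ be the set of times at which $V>\ell^2+x^2/X^2$. On $E$, we have $|y|\ge\max\{\ell,|x|/X\}$. For small $\mu$ this gives $D\ge\mu\ell^2x^2$, so that $\langle x^2\mathbf 1_E\rangle\le CR^2/\ell^2$. Averaging the derivative of $(V-\ell^2-x^2/X^2)_+$ now yields

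$$\lambda\langle y^2\mathbf 1_E\rangle\le C\mu\langle|x|N\mathbf 1_E\rangle+o(1)\mu R^2\le(C/\ell+o(1))\mu R^2.$$

Outside $E$, the inequality $\chi\psi<1$ implies $V\le(\ell^2+2)x^2/X^2$. These times contribute $o(1)\mu R^2$ to $\langle y^2\rangle$.

On the support of $\chi\psi$, we have $|\dot\phi|\le|x|(|y|+|n_1|)\le C_\ell N$. Hence $|\dot w|\le C_\ell XN$. By (8), $n_1=\dot n_2-\mu\tau u$, and therefore

$$-\langle wn_1\rangle=\mu\tau\langle wu\rangle+\langle\dot wn_2\rangle=\mu\tau\langle wu\rangle+o(1)\mu R^2.$$

Combining these estimates with (16), we obtain

$$\lambda\langle e^2\rangle\le\mu\tau\langle wu\rangle+(C/\ell+o(1))\mu R^2. \tag{17}$$

*(ii) Averaging over the rotation.* We use the classical method of averaging, with the generator $\mathcal L=\phi\,\partial_y-y\,\partial_\phi$. Let

$$\chi_\pm(x)=\chi(x)\min\{1,(\pm\mu^{1/4}x-1)_+\}.$$

For each fixed smooth, compactly supported function $F(y,\phi)$, we claim that

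$$\langle\chi_\pm x^2\mathcal LF\rangle=o(1)R^2, \tag{18}$$

$$\langle\chi x^2\mathcal LF\rangle=o(1)R^2\quad\text{if }F(0,\cdot)=0. \tag{19}$$

Indeed, let $\sigma(x)$ be $x\chi_\pm$ or $x\chi$. By (9),

$$\frac d{dt}(\sigma F)=\sigma x\,\mathcal LF+\sigma'\dot xF+\sigma\big[-\lambda eF_y+(p-xn_1)F_\phi\big].$$

The last term is bounded by $C_F(N|e|+X|p|+\mu XN^2)$. The middle term is bounded by $C_F\mu^{1/4}N^2$ in (18), and by $C_FN|y|$ in (19). By Proposition 1, all these bounds have average $o(1)R^2$, which proves the claim.

Since $\mathcal LV=0$, the choice $F=y\psi$ in (19) gives

$$\langle wx\rangle=o(1)R^2. \tag{20}$$

Next take $F=y\phi\psi$, for which $\mathcal LF=(\phi^2-y^2)\psi$. The times with $|x|\le2\mu^{-1/4}$ contribute at most $C\mu^{1/2}R^2$ to $\langle x^2y^2\rangle$. Applying (19), discarding these times, and then applying (18), we find

$$\begin{aligned}\rho_1^2\triangleq\langle\chi\psi x^2\phi^2\rangle&=\sum_\pm\langle\chi_\pm x^2\psi y^2\rangle+o(1)R^2\\&=\sum_\pm\langle\chi_\pm x^2\psi V\rangle+o(1)R^2.\end{aligned} \tag{21}$$

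*(iii) The effect of the projection.* Let $\varsigma$ be the sign of $\theta^\star$, with $\varsigma=1$ if $\theta^\star=0$. Every circle of radius greater than $d$ about the origin meets each of the open quadrants

$$\Omega_\pm=\{(y,\phi):\ \varsigma\phi>d,\ \ \pm\varsigma y<0\}.$$

By compactness, there are smooth functions $\Psi_\pm\ge0$, compactly supported in $\Omega_\pm$, whose circular means $\bar\Psi_\pm$ are at least $3\ell^2$ on the annulus $d^2/2+1/\ell\le V\le3\ell^2$. Thus

$$\psi V\le d^2/2+1/\ell+\bar\Psi_\pm. \tag{22}$$

Where $\chi_\pm\Psi_\pm\ne0$, both $|y|$ and $|\theta|-\theta'_{max}$ are at least $c_\ell$, and $\theta xy<0$. At such times, either $|n_1|\ge|y|/2$, or the projection is active and $|p|\ge c_\ell|x|$. Consequently,

$$\langle\chi_\pm x^2\Psi_\pm\rangle\le C_\ell\langle X^2n_1^2+X|p|\rangle=o(1)R^2.$$

If $\mathcal R_t$ is the rotation generated by $\mathcal L$, then

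$$\Psi_\pm-\bar\Psi_\pm=\mathcal LF\quad\text{for}\quad F=\frac1{2\pi}\int_0^{2\pi}t\,\Psi_\pm\circ\mathcal R_t\,dt.$$

Hence (18) gives $\langle\chi_\pm x^2\bar\Psi_\pm\rangle=o(1)R^2$ as well. By (21), (22) and Proposition 1,

$$\rho_1^2\le\kappa^2\lambda^2\langle x_m^2\rangle+(C/\ell+o(1))R^2.$$

With $\rho_2^2=\langle\dot x_m^2\rangle$, it follows from (12) that

$$\rho_1^2/\kappa^2+\rho_2^2\le(1+C/\ell+o(1))R^2. \tag{23}$$

*(iv) Optimization.* We have $u=\phi x+\dot x_m-a_px-\lambda e$ and $\langle w^2\rangle\le\rho_1^2$. By (20) and Proposition 1,

$$\tau\langle wu\rangle\le\tau\rho_1^2+|\tau|\rho_1\rho_2+o(1)R^2.$$

As a quadratic form in $(\rho_1/\kappa,\rho_2)$, the expression $\tau\rho_1^2+|\tau|\rho_1\rho_2$ has largest eigenvalue $\Lambda$. From (17) and (23),

$$\lambda\langle e^2\rangle\le(\Lambda+C/\ell+o(1))\mu R^2.$$

Letting $\mu\to0$ and then $\ell\to\infty$ proves Proposition 4. ∎

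### E. Phase V: Resonance

For the lower bounds, we prescribe the motion of the plant through the standard flat-output parametrization and then recover $r$. Write $G=P/Q$ with $P(0)=Q(0)=1$, and let $\partial=d/dt$. Let $f$ vanish near $t=0$, and let $f$ and its derivatives up to order $1+\deg Q$ be bounded and continuous. Starting from rest, the input $u=(\partial-a_p)Q(\mu\partial)f$ produces

$$x=P(\mu\partial)f,\qquad \eta=(\partial-a_p)(P-Q)(\mu\partial)f. \tag{24}$$

With these $x$ and $\eta$, solve (7) from $e(0)=0$ and the given $\theta(0)$. Then define

$$r=u-\theta x. \tag{25}$$

This is a bounded continuous function of time, and $x_m=x-e$ satisfies (2). By uniqueness, these signals are the response of the adaptive system to $r$.

**Proposition 5.** For every $m$, we have $J(\mu)\ge c\mu^{m/(m+1)}$. If $m=1$, then $\liminf_{\mu\to0}J(\mu)^2/\mu\ge\Lambda/\lambda$.

*Proof.* Fix $\nu>0$ and let $X=\nu\mu^{-m/(m+1)}$. Choose a smooth $f$ as above such that, for $t\ge1$,

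$$f=X+\operatorname{Re}\frac{\lambda d\,\exp(iXt)}{(iX-a_p)(P-Q)(i\mu X)}.$$

By (5), the sinusoid has amplitude $O(1)$. For $t\ge1$, we therefore have

$$\eta=\lambda d\cos Xt,\qquad x=X+O(1),\qquad u=O(X).$$

Moreover, $x$ has a primitive $\vartheta=Xt+O(1/X)$.

Let $\delta_1=e-d\cos\vartheta$ and $\delta_2=\phi+d\sin\vartheta$. From (7),

$$\dot\delta_1=-\lambda\delta_1+x\delta_2+O(1/X),\qquad \dot\delta_2=-x\delta_1+p.$$

By Lemma 1(i), $\delta_2p\le0$. Averaging the derivative of $\delta_1^2+\delta_2^2$ gives $\langle\delta_1^2\rangle=O(X^{-2})$ along every sequence $T_i$. Hence $\operatorname{rms}(e)^2\to d^2/2=\kappa^2\lambda^2$, while $\operatorname{rms}(r)=O(X)$. Taking $\nu=1$ proves the first claim.

Since $|p|\le2X(|\delta_1|+d)$, we have $\langle|\delta_1p|\rangle=O(1)$. Averaging the derivative of $\delta_1\delta_2$ then gives $\langle x\delta_2^2\rangle=O(1)$, so that $\operatorname{rms}(\delta_2)\to0$.

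Now let $m=1$. Then

$$u=-a_pX+\operatorname{Re}\frac{\lambda d\,\exp(iXt)}{G(i\mu X)-1}=-a_pX-\frac{\lambda dX}{\tau\nu^2}\sin Xt+o(X).$$

By (25), up to a term with RMS value $o(X)$,

$$r=\lambda X+dX\Big(1-\frac\lambda{\tau\nu^2}\Big)\sin Xt. \tag{26}$$

Thus

$$\mu\operatorname{rms}(r)^2\to\lambda^2\nu^2\Big[1+\kappa^2\Big(1-\frac{\lambda}{\tau\nu^2}\Big)^2\Big].$$

For $\nu^2=\lambda\kappa/(|\tau|\sqrt{1+\kappa^2})$, this limit equals $\lambda^3\kappa^2/\Lambda$, which proves the second claim. ∎

### F. Phase VI: Pulses

Proposition 5 might suggest that the exponent tends to $1$ as $m$ grows. The next construction rules this out.

**Proposition 6.** For every $m$, we have $J(\mu)\ge c\mu^{3/4}$.

*Proof.* Let $\Pi(s)=\pm[s(1-s)]^{2+\deg Q}$ on $[0,1]$, and let $\Pi=0$ elsewhere. The function $H=(P-Q)(d/ds)\Pi$ is a polynomial on $[0,1]$. It is not zero, because $P\ne Q$ and a nontrivial homogeneous linear equation with constant coefficients has no nonzero compactly supported solution. We choose the sign of $\Pi$ so that $H>0$ on some interval $(s_0,1)$.

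Let $X=\mu^{-3/4}$ and $h=K\mu^{-1/4}$, with $K$ to be fixed below. The constants $c,C$ do not depend on $K$, and $\mu$ is small in terms of $K$. Let $f$ rise smoothly from $0$ to $X$ on $[0,1]$, being constant near both ends, and set

$$f(t)=X+h\sum_{j\ge1}\Pi\Big(\frac{t-j}\mu\Big),\qquad t\ge1.$$

We call $[j,j+\mu]$ a *pulse* and $[j+\mu,j+1]$ a *gap*. On gaps, $x=X$, $u=-a_pX$ and $\eta=0$. On pulses, $X/2\le x\le2X$ and $|u|\le C(X+h/\mu)$. By (25),

$$\operatorname{rms}(r)^2\le C(X^2+h^2/\mu)=C(1+K^2)\mu^{-3/2}. \tag{27}$$

It remains to show that $\operatorname{rms}(e)\ge c$.

*(i) A uniform bound.* Let $\hat n=h\sum_jH((t-j)/\mu)$ and $z=e-\hat n$. By (24), $\eta=\dot{\hat n}-a_p\hat n$ for $t\geq1$, so

$$\dot z=-\lambda z+\phi x-(\lambda+a_p)\hat n.$$

Thus $|z|$ increases by at most $C\mu X\le1$ during a pulse. On a gap, $z=e$, and $U=e^2+\phi^2$ satisfies

$$\dot U\le-2\lambda e^2\le-2\lambda(U-B^2).$$

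Hence

$$\sqrt{U(j+1)}\le\exp(-\lambda/2)\big(\sqrt{U(j)}+1+B\big)+B.$$

It follows that $|z|\le C$ for all large $t$. We consider only such times.

*(ii) Each pulse leaves $\theta$ in the boundary region.* Fix $s_0<s_1<s_2<1$. On $[j+\mu s_1,j+\mu s_2]$, we have $e=z+\hat n\ge ch$. The integral of $xe$ over this interval is therefore at least $c\mu Xh=cK$. By Lemma 1(ii), $\xi\le B\exp(-cK)$ at its end. We fix $K$ so that this is at most $\varepsilon_0/2$.

During the rest of the pulse, $\hat n\ge0$ and hence $e\ge-C$. So $\theta$ increases by at most $C\mu X\le\varepsilon_0/2$. Thus $\theta(j+\mu)\le-\theta'_{max}$, and the gap begins with $U\ge d^2$.

*(iii) The parameter error produces a tracking error.* Let $I$ be the integral of $e^2$ over a gap. Whenever $U<d^2$, the projection is inactive and $\dot U=-2\lambda e^2$. Therefore $U\ge d^2-2\lambda I$ throughout the gap. On the other hand,

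$$\frac d{dt}(e\phi)=-\lambda e\phi+X\phi^2-kXe^2.$$

By (i), the integral of $\phi^2$ over the gap is thus at most $I+C/X$. Integrating $U$ over the gap, we obtain

$$(1-\mu)(d^2-2\lambda I)\le2I+C/X.$$

Hence $I\ge c$ on every sufficiently late gap. With (27), this proves Proposition 6. ∎

We note that $\int H=0$, since $P(0)=Q(0)$. The integral of the unprojected update $-xe$ over a pulse is therefore only $O(\mu X+\mu h^2)=o(1)$. Up to this small term, the net change in $\theta$ across a pulse is due entirely to the projection.

*Proof of Theorem 1.* Choose $T_i$ so that $\langle e^2\rangle=\operatorname{rms}(e)^2$. For $m=1$, Propositions 4 and 5 give (b), and hence (a). For $m\ge2$, the upper bound follows from Propositions 2 and 3, because $\langle n_1^2\rangle\le C\mu^2R^2$. The lower bound follows from Proposition 5 if $m=2$, and from Proposition 6 if $m\ge3$. Both constructions start from rest with an arbitrary $\theta(0)$, and both have $\operatorname{rms}(r)>0$ by Proposition 1. ∎

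## V. Numerical Example

We evaluate Theorem 1 for the example of [1], with the design used in [2]. The plant is $2/(s+1)$, the reference model is $3/(s+3)$, and $u=\theta x+1.5r$. The projection parameters are $\theta_{max}=16.7$ and $\varepsilon_0=1.7$. The unmodeled dynamics are $G(s/\omega_n)$, where

$$G(s)=\frac1{s^2+2\zeta s+1},\qquad \zeta=0.9912.$$

Replacing $(u,v,\theta,\gamma,r)$ by $(2u,2v,2\theta,2\gamma,3r)$ puts this system in the form (1)–(3). We then have

$$\mu=1/\omega_n,\quad m=1,\quad \tau=2\zeta,\quad \lambda=3,\quad \theta^\star=-2,\quad d=28.$$

In the original units, Theorem 1(b) gives

$$\lim_{\omega_n\to\infty}\sqrt{\omega_n}\ \sup\frac{\operatorname{rms}(e)}{\operatorname{rms}(r)}\approx16.1.$$

This is an asymptotic statement, and we make no claim about its accuracy at the value $\omega_n=15.13$ used in [1]. Three observations follow.

(i) To leading order, the worst reference (26) is a constant plus a sinusoid of relative amplitude $0.11$ and frequency $1.22\sqrt{\omega_n}$. It produces an oscillation of $\theta$ that extends to the boundary region. This is consistent with the limit cycle simulated in [2] for a constant reference.

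(ii) Conservative projection bounds increase the error. Reducing $\theta'_{max}$ from $15$ to $2.5$ in the original units gives $d=3$, and lowers the constant from $16.1$ to $2.0$.

(iii) Cancelling the first-order lag, so that $G(s)=(2\zeta s+1)/(s^2+2\zeta s+1)$, gives $m=2$ and the order $\omega_n^{-2/3}$. No fixed stable, strictly proper rational $G$ with $G(0)=1$ gives an order better than $\omega_n^{-3/4}$.

## VI. Summary

This paper examined the tracking error of the scalar adaptive controller of [2] under fast, stable unmodeled dynamics with unit DC gain. Over all bounded reference inputs, the worst-case relative RMS error has exact order $\mu^{1/2}$, $\mu^{2/3}$ or $\mu^{3/4}$, compared with $O(\mu)$ for the ideal fixed gain. In the first case, which includes the Rohrs dynamics, the leading constant is an explicit function of the distance from the ideal gain to the boundary region. The references used for the lower bounds have $\gamma\operatorname{rms}(r)^2\to\infty$ as $\mu\to0$, so these limits concern guarantees that are uniform in the size of the reference or in the adaptation gain.
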